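# SHARP BOUNDS ON THE MUTUAL INFORMATION OF PARTIALLY OBSERVED BINARY BAYESIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

We study the maximum of $I_c=\sum_{j=1}^kH(Y_j)/c-H(Y_1,\dots,Y_k)$, $c\ge1$, over the binary Bayesian networks on a given graph. The formula of Moritz, Reichardt and Ay for this maximum fails in general. Our main result is a nonlinear upper bound that holds for every graph and can exclude values allowed by all linear entropy inequalities. We use it to determine how far the linear programming bound can be from the truth. Consider the graphs in which the root ancestors of each observed non-root node are parents of it, and each root has at most $d$ observed descendants. For fixed $c$, the worst ratio of the deficit $k/c-\max I_c$ to its linear programming bound is $\ln\ln d+O(\ln\ln\ln d)$. For arbitrary graphs we show that the linear bound is attained exactly when the program has an integral optimum, and that computing $\max I_1$ is NP-hard.

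*Keywords:* Bayesian networks, information inequalities, common ancestors, fractional covers, causal inference

*Classification:* 62H22, 94A17

## 1. INTRODUCTION

In Pearl's theory of causality [12], a causal hypothesis is a directed acyclic graph. The graph restricts the distribution of its variables even when most of them are hidden. In particular it limits how strongly the observed variables can depend on each other, which leads to the quantitative common cause principles of Ay [1] and of Steudel and Ay [15].

Moritz, Reichardt and Ay [11] asked for the exact limit when all variables are binary and dependence is measured by $I_c$. Their main theorem expresses the maximum through a greedy covering of the observed nodes by roots, and states that it is attained by copying fair bits. We show by example that both assertions can fail.

The entropic method [2, 15, 17] gives a valid bound, the value of a covering linear program. That method uses the number of states only through $H(X)\le\log 2$. Our bound uses the fact that a fair bit cannot be extracted from sources of small min-entropy, whatever their Shannon entropy. We prove three results.

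1. Every graph obeys a bound given by a concave covering program. The bound is informative when pairs of roots share few observed descendants (Theorem 4.4).
2. For *direct* graphs, where root ancestors of observed nodes are parents, and for fixed $c$, the linear program underestimates the deficit by a worst-case factor $(1+o(1))\ln\ln d$ (Theorem 4.6).
3. For every graph, the linear bound is attained if and only if the program has an integral optimum (Theorem 4.7).

The main step is a compression lemma. When overlaps are small, the hidden sources can be replaced by sources whose total entropy is almost that of the observations, while few observations change.

Section 2 fixes the notation and Section 3 reviews earlier bounds. Section 4 contains the theorems and their proofs. Section 5 applies them to the comparison of causal hypotheses.

## 2. BAYESIAN NETWORKS AND THEIR SOURCES

**Entropy.** All variables take finitely many values. Entropy is measured in bits, and $\ln$ is the natural logarithm. The binary entropy function $h$ satisfies $h(q)\le2\sqrt q$ and Pinsker's inequality $1-h(q)\ge\frac{2}{\ln2}(q-\frac12)^2$. For a vector $x$ and an index set $N$ we write $x(N)=\sum_{i\in N}x_i$.

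**Graphs.** Let $G$ be a directed acyclic graph with roots $X_1,\dots,X_s$ and observed nodes $Y=(Y_1,\dots,Y_k)$, $k\geq1$. Each node counts as its own ancestor and descendant. Let $N_j\subseteq[s]$ index the root ancestors of $Y_j$, and let $A_i=\{j:i\in N_j\}$. Put
$$\Delta=\max_j|N_j|,\qquad \lambda=\max\Big\{1,\ \max_{i\ne l}|A_i\cap A_l|\Big\}.$$
We call $G$ *direct* if all root ancestors of each observed non-root node are parents of that node. Examples are the *two-layer* graphs, in which every edge leads from a hidden root to an observed node.

**Networks.** A *network* on $G$ is a distribution that factorizes according to $G$. Unless stated otherwise, its observed nodes are binary and its hidden nodes are arbitrary. It is *binary* if all nodes are binary, and *deterministic* if each non-root node is a function of its parents.

**Sources.** In any network, each non-root node $v$ can be written as a function of its parents and a finite noise variable $U_v$, with all roots and noise variables independent. Assign each $U_v$ to one root ancestor of $v$. Let $S_i$ consist of $X_i$ and the noise assigned to it. Then
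$$Y_j=f_j(S_{N_j}),\qquad S_1,\dots,S_s\ \text{independent}.\tag{1}$$
We discard source values of probability zero.

**The deficit.** For real $c\ge1$ put
$$\delta_c(Y)=\frac kc-I_c(Y)=H(Y)+\frac1c\sum_j\big(1-H(Y_j)\big).$$
This is nonincreasing in $c$. Let $D_c=D_c(G)$ be its minimum over the compact set of binary networks on $G$. The maximum sought in [11] is thus $k/c-D_c$.

**Probability estimates.** We use the following case of Finner's inequality [4]. Let events $\mathcal E_j$ be determined by subfamilies of a family of independent variables, with each variable in at most $\lambda$ subfamilies. Then
$$P\Big(\bigcap_j\mathcal E_j\Big)\le\prod_jP(\mathcal E_j)^{1/\lambda}.\tag{2}$$
We also use Chernoff's bounds. Let $V$ be a sum of independent $[0,\theta]$-valued variables with $\mathbb EV=\mu$. Then $P(V\le(1-\gamma)\mu)\le e^{-\gamma^2\mu/(2\theta)}$ for $0<\gamma<1$. If $\theta=1$ and $t\ge6\mu$, then $P(V\ge t)\le2^{-t}$.

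## 3. EARLIER BOUNDS FROM COMMON ANCESTORS

**The extended common cause principle.** Steudel and Ay [15] proved that $I_c>0$ forces a common ancestor of more than $c$ observed nodes. We need a weighted form of their inequality. It is of the type studied by Madiman and Tetali [9], and the telescoping proof also appears in [3]. We claim no novelty for it.

**Lemma 3.1.** If $y\ge0$ and $y(A_i)\le1$ for all $i$, then $\sum_jy_jH(Y_j)\le H(Y)$.

*Proof.* Order the sources in any way, and let $B_i$ be the set of predecessors of $i$. Since $I(Y_j;S_i\mid S_{B_i})=0$ for $i\notin N_j$, the chain rule shows that $H(Y)-\sum_jy_jH(Y_j)$ equals
$$\sum_i\big(1-y(A_i)\big)I(Y;S_i\mid S_{B_i})+\sum_i\sum_{j\in A_i}y_j\big[I(Y;S_i\mid S_{B_i})-I(Y_j;S_i\mid S_{B_i})\big].\tag{3}$$
All terms are nonnegative. □

**The linear bound.** By linear programming duality,
$$L_c:=\min_{x\in[0,1]^s}\Big\{\sum_ix_i+\frac1c\sum_j\big(1-x(N_j)\big)_+\Big\}=\max\Big\{\sum_jy_j:\ 0\le y_j\le\tfrac1c,\ y(A_i)\le1\Big\}.\tag{4}$$
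For an optimal $y$, Lemma 3.1 gives
$$\delta_c(Y)\ge\sum_jy_jH(Y_j)+\sum_jy_j\big(1-H(Y_j)\big)=L_c.\tag{5}$$

On a direct graph, no better bound follows from $H(X)\le1$ and homogeneous linear entropy inequalities valid for all state spaces. To see this, take a rational optimal $x$ and a common denominator $m$. Give root $i$ exactly $mx_i$ fair bits, and let each observed node keep as many of the bits it sees as possible, up to $m$. Then all nodes have entropy at most $m$, and $I_c\ge m(k/c-L_c)$.

**The greedy formula.** For integer $c$, the procedure of [11] selects roots greedily as long as they cover at least $c$ new observed nodes. If $r$ roots are selected and $a$ nodes are covered, Theorem 4.3 of [11] asserts that
$$D_c=r+(k-a)/c.\tag{6}$$
Its construction works for any set of roots. Put independent fair bits on these roots, copy them to their descendants, and make all other nodes constant. If $T_c$ denotes the minimum in (4) over $x\in\{0,1\}^s$, this gives
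$$L_c\le D_c\le T_c\le r+(k-a)/c.\tag{7}$$

The induction in [11] takes for granted that the root being removed has at least $c$ observed descendants shared with no other root. If all $r$ selected roots have this property, (6) is correct. Indeed, weight $1/c$ on $c$ such descendants of each selected root and on all uncovered nodes is feasible in the dual of (4).

## 4. A NONLINEAR BOUND ON THE MUTUAL INFORMATION $I_c$

We begin with an example. Let $G_{s,\Delta}$ be the two-layer graph with $s$ roots and one observed child for each $\Delta$-element set of roots. The graph $G_{8,2}$ has $k=28$ and $T_1=7$, so (6) predicts $I_1\le21$ however the roots are ordered.

Now let each root be $0$ with probability $2^{-1/2}$, and let each observed node be the OR of its two parents. All observed nodes are fair bits, and
$$I_1\ge28-8\,h(2^{-1/2})>21.02.$$
So (6) is false, and copying is not optimal. Biased bits were combined in a similar way by Renou et al. [14] to saturate Finner's inequality.

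In the example a root supplies half a bit of min-entropy at the price of $h(2^{-1/2})\approx0.872$ bits of entropy. This suggests a program with a concave price.

**Definition 4.1.** Let $\psi(w)=h(2^{-\min(w,1)})$ for $w\ge0$. The *entropic cover number* of $G$ is
$$E_c=\min_{w\in[0,1]^s}\Big\{\sum_i\psi(w_i)+\frac1c\sum_j\big(1-\psi(w(N_j))\big)\Big\}.$$
For independent $Z_1,\dots,Z_s$ and bits $Y'_j$ that are functions of $Z_{N_j}$, the *cost* is
$$C=\sum_iH(Z_i)+\frac1c\sum_j\big(1-H(Y_j')\big).$$
Let $F_c$ be the least cost of a deterministic binary network on $G$, with the roots as the $Z_i$.

Neither quantity involves the joint entropy of the observations. A deterministic network has $H(Y)\le\sum_iH(X_i)$, so $D_c\le F_c$.

**Lemma 4.2.**

(a) The function $\psi$ is concave, nondecreasing and subadditive. For $0<w\le1$,
$$2^{-w}w\ln(1/w)\le\psi(w)\le w\ln(4/w).$$

(b) Every cost satisfies $C\ge E_c\ge L_c$.

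(c) A finite family of numbers from $\{1,\frac12,\frac14,\dots\}$ with sum at least $1$ has a subfamily with sum exactly $1$.

*Proof.* (a) On $[0,1]$, $\psi$ is the composition of the concave increasing maps $w\mapsto q=1-2^{-w}$ and $h|_{[0,1/2]}$. It is constant afterwards and vanishes at $0$. This gives the first three properties. The estimates follow from $q\ln(1/q)\le h(q)\ln2\le q\ln(e/q)$ and $te^{-t}\le q\le t$, where $t=w\ln2$.

(b) Let $2^{-u_i}$ be the largest probability of a value of $Z_i$, and put $w_i=\min(u_i,1)$. If $u_i\ge1$, then $H(Z_i)\ge1$. Otherwise $H(Z_i)\ge h(2^{-u_i})$. In both cases $H(Z_i)\ge\psi(w_i)$.

If $w(N_j)<1$, some value of $Y_j'$ has probability at least $2^{-w(N_j)}>\frac12$. Hence $H(Y_j')\le\psi(w(N_j))$ for all $j$, and $C\ge E_c$. For $E_c\ge L_c$, put $x_i=\psi(w_i)$ and use subadditivity.

(c) Add the numbers in decreasing order. Both $1$ and the current sum are multiples of the next number, so the sum cannot jump over $1$. □

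Lemma 4.2(b) concerns the entropy of the sources, which can be far larger than $H(Y)$. The next lemma relates the two. Its proof borrows two ideas: classifying values by their behaviour on a random sample, as in randomized proofs of regularity lemmas [6], and the change of measure from PAC-Bayesian learning bounds [10]. A different compression problem, for the cardinality of the sources, is treated in [16].

**Lemma 4.3. (Compression of sources)** Assume (1) and let $0<\varepsilon<1$. There are random maps $\varphi_i$ from the range of $S_i$ to itself, independent of $S$, such that $Z_i=\varphi_i(S_i)$ and $Y_j'=f_j(Z_{N_j})$ satisfy
$$\mathbb E_\varphi\sum_iH(Z_i)\le\frac{H(Y)}{1-\varepsilon},\qquad \mathbb E_\varphi\sum_jP(Y_j'\ne Y_j)\le\frac{\lambda}{\varepsilon^{\Delta-1}}\cdot\frac{H(Y)}{1-\varepsilon}.$$
Here $H$ and $P$ are computed for fixed $\varphi$.

*Proof.* Let $\mu_i$ be the law of $S_i$.

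*Step 1: a random partition of each source.* Let $R\subseteq[s]\setminus\{i\}$ and let $z$ be a value of $S_R$. For values $u,v$ of $S_i$, write $u\sim v$ if
$$f_j(u,z)=f_j(v,z)\quad\text{for all }j\in A_i\text{ with }N_j\setminus\{i\}\subseteq R.$$
Put each $l\ne i$ into $R$ independently with probability $\varepsilon$, and draw $z$ from the law of $S_R$. This gives a random partition $\Pi_i$ with classes $[u]$. Its expected entropy is
$$e_i=\mathbb E\sum_u\mu_i(u)\log\frac1{\mu_i([u])}.$$

Fix any $R\subseteq[s]$. Given $S_R=z$, the classes $[S_i]$ for $i\notin R$, formed with this $R$ and $z$, are independent and are determined by $Y$. Therefore
$$H(Y)\ge H(Y\mid S_R)\ge\sum_{i\notin R}H([S_i]\mid S_R).$$
Average over a set $R$ that contains each index independently with probability $\varepsilon$. We obtain
$$H(Y)\ge(1-\varepsilon)\sum_ie_i.\tag{8}$$

*Step 2: values with different effects are rarely equivalent.* Put $\alpha=\varepsilon^{\Delta-1}/\lambda$ and
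$$\rho_i(u,v)=\sum_{j\in A_i}P\big(f_j(u,S_{N_j\setminus\{i\}})\ne f_j(v,S_{N_j\setminus\{i\}})\big).$$
We can generate $\Pi_i$ from the independent pairs $(\mathbf 1_{l\in R},\tilde S_l)$, $l\ne i$, where $\tilde S$ is a copy of $S$. Consider the event that a given $j\in A_i$ separates $u$ from $v$. Its probability is at least $\varepsilon^{\Delta-1}$ times the $j$th term of $\rho_i(u,v)$. It depends only on the pairs with $l\in N_j\setminus\{i\}$, and each pair enters at most $\lambda$ of these events. Applying (2) to the complements gives
$$P(u\sim v)\le e^{-\alpha\rho_i(u,v)}.\tag{9}$$

*Step 3: representatives.* Now draw $\Pi_1,\dots,\Pi_s$ independently of each other and of $S$. In each class of $\Pi_i$, independently choose a representative according to $\mu_i$ conditioned on the class. Let $\varphi_i$ send each value to its representative. Then $\mathbb E_\varphi H(Z_i)=e_i$, so (8) proves the first claim.

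For fixed $u$, (9) gives
$$\mathbb E\Big[\mu_i([u])\,e^{\alpha\rho_i(u,\varphi_i(u))}\Big]=\sum_v\mu_i(v)P(u\sim v)\,e^{\alpha\rho_i(u,v)}\le1.$$
By Jensen's inequality, $\alpha\,\mathbb E\rho_i(u,\varphi_i(u))\le\mathbb E\ln(1/\mu_i([u]))$. Averaging over $u$ yields
$$\alpha\,\mathbb E\rho_i(S_i,Z_i)\le e_i\ln2\le e_i.\tag{10}$$

Under the joint law of $S$ and $\varphi$, the pairs $(S_i,Z_i)$ are independent and $Z_i$ has law $\mu_i$. Replace $S_i$ by $Z_i$ one index at a time. At step $i$, the other arguments are independent of $(S_i,Z_i)$ and have their original joint law. So the expected number of outputs that change at this step is $\mathbb E\rho_i(S_i,Z_i)$. Summing (10) and using (8) proves the second claim. □

We can now state the main theorem.

**Theorem 4.4.** Let $G$ be any directed acyclic graph, let $c\ge1$, and put $\varepsilon=(4\lambda/c)^{1/(\Delta+1)}$.

(i) Every network on $G$ with binary observed nodes, and arbitrary finite hidden state spaces, satisfies
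$$I_c(Y)\le\frac kc-(1-2\varepsilon)E_c.$$

(ii) If $G$ is direct, some deterministic binary network satisfies $I_c(Y)\ge k/c-2E_c$.

(iii) If no non-root node has more than $c$ observed descendants, then a deterministic binary network attains $D_c$, and
$$(1-2\varepsilon)F_c\le D_c\le F_c.$$

The factor $1-2\varepsilon$ is positive only for $c>2^{\Delta+3}\lambda$. However, $\delta_c\ge\delta_{c'}$ for $c\le c'$, so (i) applied at a large $c'$ also bounds $I_c$ for every smaller $c$, including $c=1$.

*Proof.* We start with the construction for (ii). On a direct graph, define the *OR network* of $w\in[0,1]^s$ as follows.

- Root $i$ is $0$ with probability $2^{-w_i}$.
- Choose $M_j\subseteq N_j$ with $w(M_j)=1$ if possible, and put $M_j=N_j$ otherwise.
- Let $Y_j$ be the OR of the roots in $M_j$, and let hidden non-root nodes be constant.

Then $H(X_i)=\psi(w_i)$, and $H(Y_j)=\psi(w(M_j))$ whenever $w(M_j)\le1$.

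Take $w$ optimal for $E_c$. Obtain $w'$ by rounding each positive entry up to the nearest element of $\{1,\frac12,\frac14,\dots\}$. Then $\psi(w'_i)\le2\psi(w_i)$. By Lemma 4.2(c), the OR network of $w'$ has $H(Y_j)=\psi(w'(N_j))\ge\psi(w(N_j))$. Its cost, and hence its deficit, is at most $2E_c$.

For (i) we may assume $\varepsilon<\frac12$. Any two bits $V,V'$ with $P(V\ne V')=t$ satisfy
$$(1-\varepsilon)\big(1-H(V')\big)\le1-H(V)+(1-\varepsilon)\frac{4t}\varepsilon.\tag{11}$$
This is clear if $H(V)\le\varepsilon$ or $H(V')\ge H(V)$. Otherwise let $q'<q\le\frac12$ be the probabilities of the less likely values of $V'$ and $V$. Then $q-q'\le t$, and concavity together with $h(q)^2\le4q$ gives
$$h(q)-h(q')\le\frac{t\,h(q)}q\le\frac{4t}{h(q)}\le\frac{4t}\varepsilon.$$

Let $C(\varphi)$ be the cost of the system $(Z,Y')$ from Lemma 4.3. That lemma and (11) give
$$(1-\varepsilon)\,\mathbb E_\varphi C(\varphi)\le\delta_c(Y)+\frac{4\lambda}{c\,\varepsilon^{\Delta}}H(Y)=\delta_c(Y)+\varepsilon H(Y)\le(1+\varepsilon)\delta_c(Y).$$
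Hence for some $\varphi$,
$$\delta_c(Y)\ge(1-2\varepsilon)C(\varphi).\tag{12}$$
Lemma 4.2(b) now proves (i).

For (iii), take an optimal binary network, and let $U=(U_v)$ be the noise of its non-root nodes, in any order. The term $I(Y_j;U_v\mid U_{<v})$ is at most $I(Y;U_v\mid U_{<v})$, and it vanishes unless $Y_j$ descends from $v$. Thus $\sum_jI(Y_j;U)\le c\,I(Y;U)$, and so
$$\delta_c(Y)\ge H(Y\mid U)+\frac1c\sum_j\big(1-H(Y_j\mid U)\big).$$
The right side is an average of deficits of deterministic binary networks, so one of these is optimal.

For that network we may take $S_i=X_i$. Then $(Z,Y')$ comes from a deterministic binary network with the same gates, so $C(\varphi)\ge F_c$. For $\varepsilon<\frac12$ the lower bound follows from (12), and otherwise it is trivial. □

**The gap to the linear bound.** On graphs whose sets $N_j$ are well spread, Theorem 4.4 shows that the uniform OR network is almost optimal.

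**Corollary 4.5.** Let $|N_j|=\Delta$ for all $j$, and let $0<\eta<\frac14$. Suppose that every set of at least $\eta s$ roots contains $N_j$ for at least $12\lambda s\eta^{-\Delta-3}$ indices $j$. Then every network on $G$ satisfies
$$\delta_c(Y)\ge(1-4\eta)\,s\,\psi(1/\Delta)\qquad\text{for }1\le c\le4\lambda\eta^{-\Delta-1}.$$
If $G$ is direct, then also $D_c\le s\,\psi(1/\Delta)$.

*Proof.* The last claim comes from the OR network of $w\equiv1/\Delta$. For the first, put $c'=4\lambda\eta^{-\Delta-1}$. Theorem 4.4(i) gives $\delta_c\ge\delta_{c'}\ge(1-2\eta)E_{c'}$. Let $w$ be optimal for $E_{c'}$.

Suppose that at least $\eta s$ roots have $w_i\le(1-\eta)/\Delta$. Then at least $3c's/\eta^2$ indices $j$ have $w(N_j)\le1-\eta$. By Pinsker's inequality, $1-\psi(1-\eta)\ge\eta^2(\ln2)/2\ge\eta^2/3$. Hence $E_{c'}\ge s\ge s\,\psi(1/\Delta)$.

Otherwise, concavity gives
$$E_{c'}\ge(1-\eta)s\,\psi\big((1-\eta)/\Delta\big)\ge(1-\eta)^2s\,\psi(1/\Delta).$$
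Since $(1-2\eta)(1-\eta)^2\ge1-4\eta$, the claim follows. □

The next theorem places no restriction on $\Delta$ or $\lambda$.

**Theorem 4.6.** Let $\Gamma_c(d)$ be the supremum of $D_c/L_c$ over all direct graphs in which every root has at most $d$ observed descendants. For each fixed $c\ge1$, as $d\to\infty$,
$$\ln\ln d-\ln\ln\ln d-O(1)\le\Gamma_c(d)\le\ln\ln d+2\ln\ln\ln d+O(1).$$
The lower bound holds already for two-layer graphs, even if the roots may have arbitrary finite state spaces.

*Proof. Upper bound.* We use randomized rounding [13], followed by a second rounding that makes the outputs exactly fair. Let $d$ be large. Let $b$ be a power of two with $\frac12\ln\ln d<b\le\ln\ln d$, and put $\theta=1/(2b^2\ln d)$.

Let $x$ be optimal in (4), and put $x'=(1+6/b)x$. If $x'_i\ge\theta$, set $z_i=x_i'$. Otherwise, independently, set $z_i=\theta$ with probability $x_i'/\theta$ and $z_i=0$ with the remaining probability.

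Call $j$ *good* if $x(N_j)\ge1-1/b$. For good $j$ and $b\ge6$,
$$(1-1/b)\,\mathbb Ez(N_j)\ge(1-2/b)(1+6/b)\ge1+2/b.$$
Split the nonrandom summands of $z(N_j)$ into pieces of size at most $\theta$. Chernoff's bound then gives
$$P\big(z(N_j)<1+2/b\big)\le e^{-1/(2b^2\theta)}=1/d.\tag{13}$$

Define $w$ from $z$ as follows.

- If $z_i=0$, put $w_i=0$.
- If $z_i>b^{-3}$, call $i$ *heavy*, and round $\min(z_i,1)$ up to the nearest element of $\{1,\frac12,\frac14,\dots\}$.
- If $0<z_i\le b^{-3}$, call $i$ *light*, and round $z_i$ up to the nearest number $t/m$ with $t\in\{b^{-2},b^{-2}/2,b^{-2}/4,\dots\}$ and $m\in\{b,\dots,2b-1\}$.

The largest of the numbers $t/m$ is $b^{-3}$, and consecutive ones have ratio at most $1+1/b$.

We claim that $z(N_j)\ge1+2/b$ implies $w(M)=1$ for some $M\subseteq N_j$. This is clear if $w_i=1$ for some $i\in N_j$. Otherwise $w\ge z$ on $N_j$. For each pair $(t,m)$, group the light indices in $N_j$ of weight $t/m$ into bundles of $m$. Each bundle has weight $t$, and the leftover weight is less than $t$. Over all pairs, the leftover is less than $b\cdot2b^{-2}=2/b$. The bundles and the heavy indices therefore have total weight at least $1$, and Lemma 4.2(c) proves the claim. For such $j$, the node $Y_j$ is a fair bit in the OR network of $w$.

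We now bound the cost of this network using Lemma 4.2(a). A light index has $w_i\ge\theta$, so $\psi(w_i)\le(1+1/b)z_i\ln(4/\theta)$. A heavy index has $\psi(w_i)\le2z_i\ln(4b^3)\le z_i\ln(4/\theta)$ for large $d$. Thus $\mathbb E\sum_i\psi(w_i)\le\kappa\sum_ix_i$, where
$$\kappa=(1+1/b)(1+6/b)\ln(8b^2\ln d)=\ln\ln d+2\ln\ln\ln d+O(1).$$

An index $j$ that is not good contributes at most $1/c\le b(1-x(N_j))/c$, and $b\le\kappa$. By (13), the good indices contribute at most $k/(cd)$ in expectation. This is at most $L_c$, because $y\equiv1/(cd)$ is feasible in (4). Altogether $D_c\le F_c\le(\kappa+1)L_c$.

*Lower bound.* Let $\Delta$ be the largest integer with $\Delta^{20\Delta}\le d$. Then $\ln\Delta\ge\ln\ln d-\ln\ln\ln d-O(1)$. Put $s=\Delta^{10\Delta}$ and $k=s^2\le d$. Form a two-layer graph by choosing $N_1,\dots,N_k$ as independent uniform $\Delta$-subsets of $[s]$.

A given pair of roots lies in at most $\Delta^2$ of the sets on average. So for large $\Delta$ we have $P(\lambda>\sqrt s)\le s^22^{-\sqrt s}$.

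A given set of $s/\Delta$ roots contains $N_j$ with probability at least $(2\Delta)^{-\Delta}\ge s^{-1/5}$. So the probability that some such set contains fewer than $s^{9/5}/2$ of the $N_j$ is at most $2^s\exp(-s^{9/5}/8)$.

Both probabilities tend to $0$. Fix a graph for which neither event occurs. For large $\Delta$,
$$s^{9/5}/2\ge12s^{3/2}\Delta^{\Delta+3}\ge12\lambda s\Delta^{\Delta+3}\qquad\text{and}\qquad c\le4\lambda\Delta^{\Delta+1}.$$
Thus Corollary 4.5 applies with $\eta=1/\Delta$. The choice $x\equiv1/\Delta$ gives $L_c\le s/\Delta$. By Lemma 4.2(a), every network on this graph has
$$\frac{\delta_c(Y)}{L_c}\ge(1-4/\Delta)\,2^{-1/\Delta}\ln\Delta=\ln\Delta-o(1).\qquad\square$$

**Equality in the linear bound.** We finally determine all graphs for which there is no gap. Equality in fractional inequalities is known to force a product structure [4, 7, 8]. For binary observations it also forces integrality.

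**Theorem 4.7.** For every directed acyclic graph and every $c\ge1$, we have $D_c=L_c$ if and only if $T_c=L_c$.

*Proof.* One direction is (7). For the other, suppose that $\delta_c(Y)=L_c$. Let $y$ be optimal in (4), and put $J=\{j:y_j>0\}$. Equality in (5) implies that $H(Y_j)=1$ whenever $y_j<1/c$. It also implies that all terms of (3) vanish, for every order of the sources.

Let $W$ be the set of sources on which $Y$ actually depends, that is, those $i$ with $H(Y\mid S_{[s]\setminus\{i\}})>0$. Put $N_j'=N_j\cap W$. Placing $i\in W$ last in (3) shows that $y(A_i)=1$. Moreover, for $j\in J$, $i\in N_j'$ and $B\subseteq W\setminus\{i\}$,
$$I(Y;S_i\mid S_B)=I(Y_j;S_i\mid S_B)=I(Y_j;S_i\mid S_{B\cap N_j}).\tag{14}$$
In particular, for $j\in J$ the node $Y_j$ depends on every source in $N'_j$.

Let $j,l\in J$, and suppose that $K=N'_j\cap N'_l$ is nonempty. For $i\in K$, apply (14) first with $j$ and then with $l$. This shows that the common value in (14) is unchanged when $B$ is replaced by $B\cap K$. By the chain rule,
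$$I(Y_j;S_K\mid S_{W\setminus K})=I(Y_j;S_K).$$
As the sources are independent, this says $I(S_K;S_{W\setminus K}\mid Y_j)=0$. Hence both level sets of $Y_j$ are rectangles in the coordinates $(S_K,S_{W\setminus K})$.

If a product set is partitioned into two nonempty rectangles, the partition depends on only one of the two coordinates. Since $Y_j$ depends on $S_K$, it is a function of $S_K$. So $N_j'=K$, and likewise $N'_l=K$.

Thus the distinct nonempty sets $N_j'$ with $j\in J$ are disjoint. They cover $W$, since $y(A_i)=1$ for $i\in W$. Call them *blocks*, and let $Q$ contain exactly one source from each block.

We claim that $N_j$ meets $Q$ whenever $Y_j$ is not constant. Such a $Y_j$ depends on a source in some block $K=N'_l$, $l\in J$. By (14) and the chain rule, $H(Y\mid S_{W\setminus K})=H(Y_l\mid S_{W\setminus K})$. So $Y_j$ is a function of $Y_l$ and $S_{W\setminus K}$. For some value of $S_{W\setminus K}$ this function is not constant, and it then equals $Y_l$ or $1-Y_l$. Hence $Y_j$ depends on every source in $K$, and $K\subseteq N_j$.

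It follows that $N_j\cap Q=\varnothing$ implies $H(Y_j)=0$, and so $y_j=1/c$. Also $|N_j\cap Q|\le1$ for $j\in J$. Therefore
$$L_c=\sum_{i\in Q}y(A_i)+\sum_{j:\,N_j\cap Q=\varnothing}y_j=|Q|+\frac1c\,\big|\{j:N_j\cap Q=\varnothing\}\big|\ge T_c.\qquad\square$$

**Corollary 4.8.** Deciding whether $\max I_1=2k/3$ is NP-complete for two-layer graphs in which every root has three children.

*Proof.* The choice $y\equiv\frac13$ shows that $L_1\ge k/3$. By (7) and Theorem 4.7, $D_1=k/3$ if and only if $T_1=k/3$. The latter says that some of the triples $A_i$ partition $[k]$. This is the problem Exact Cover by 3-Sets, which is NP-complete [5]. □

Unless P = NP, no exact formula that can be evaluated in polynomial time can therefore replace (6).

## 5. DISCRIMINATING BETWEEN CAUSAL HYPOTHESES

A graph can be rejected when the observed deficit is smaller than the graph allows. We first find this threshold for the graphs $G_{s,\Delta}$.

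Fix $\Delta\ge2$ and $c\ge1$, and let $s\to\infty$. Here $\lambda=\binom{s-2}{\Delta-2}$, so $\lambda s=O(s^{\Delta-1})$. For fixed $\eta$, a set of $\eta s$ roots contains on the order of $s^\Delta$ of the sets $N_j$. So Corollary 4.5 applies for every small fixed $\eta$, and
$$\max I_c=\frac1c\binom s\Delta-\big(h(2^{-1/\Delta})+o(1)\big)s.\tag{15}$$
The same holds for the supremum over roots with arbitrary finite state spaces.

In comparison, $L_c=s/\Delta$ for large $s$, as constant $x$ and $y$ show. Also $T_c=\min_t\{s-t+\binom t\Delta/c\}=s-O(1)$. Table 1 lists the three values. By Lemma 4.2(a), the limits of $D_c/L_c$ and of $T_c/D_c$ both grow without bound in $\Delta$.

| $\Delta$ | Linear bound $L_c/s$ | True value $D_c/s$ | Copying $T_c/s$ |
|---|---|---|---|
| 2 | 0.500 | 0.872 | 1 |
| 3 | 0.333 | 0.734 | 1 |
| 4 | 0.250 | 0.632 | 1 |
| 8 | 0.125 | 0.413 | 1 |

**Tab. 1.** Deficit per root of $G_{s,\Delta}$ in the limit $s\to\infty$.

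Now let $s$ be even and $k=\binom s2$, and compare two hypotheses.

(a) There are $s/2$ hidden roots, whose sets of children partition the observed nodes into groups of size $s-1$.

(b) The graph is $G_{s,2}$.

In both graphs every root has $s-1$ observed descendants, and $L_c=k/\max(c,s-1)$ for every $c$. So neither the extended common cause principle nor the linear bound separates them.

Under (a), $I_1$ can be as large as $k-s/2$. By (15), for large $s$ any observed value $I_1>k-0.87s$ rejects (b), whatever the finite state spaces of its roots. Formula (6) errs in the opposite direction. It would reject (b) for every value above $k-s+1$, although (b) produces a value of at least $k-0.873s$.

## 6. CONCLUSION

We have replaced the greedy formula for $\max I_c$ by a bound that holds for every graph and takes the binary nature of the observations into account. It gives the deficit asymptotically on the graphs $G_{s,\Delta}$. Together with a matching construction, it shows that the worst-case gap to the linear bound on direct graphs is $(1+o(1))\ln\ln d$ for fixed $c$. On any graph, the gap vanishes exactly when the covering program has an integral optimum.

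The constants in Theorem 4.4 are not optimized, and it improves on the linear bound only for large graphs. We do not know whether $D_c$ is within a constant factor of $E_c$ for all direct graphs. We also leave open the worst-case gap for graphs that are not direct, where information must pass through binary intermediate nodes.
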